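\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{xcolor,booktabs,enumitem}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\bm{G}}
\newcommand{\g}{\bm{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gain}{\mathsf{gain}}
\newcommand{\head}{\mathsf{head}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\AR}{\texttt{All-Reduce}}
\newcommand{\TopK}{\texttt{Top}\nobreakdash-$K$}
\newcommand{\RandK}{\texttt{Rand}\nobreakdash-$K$}
\newcommand{\ARC}{\texttt{ARC-Top}\nobreakdash-$K$}
\newcommand{\graybox}[1]{\begin{center}\setlength\fboxsep{4pt}%
\colorbox{gray!20}{\parbox{\dimexpr\linewidth-2\fboxsep\relax}{#1}}\end{center}}
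\allowdisplaybreaks

\begin{document}
\title{The Optimal Contraction Factor of All-Reduce Compatible Compression for Every Gradient Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparsifiers that run on \AR\ are built to imitate \TopK, yet their proven contraction factor is that of \RandK. We determine how much contraction is possible for every distribution of the row norms of the averaged $m\times n$ gradient. Sending the rows of squared norm at least $\lambda$ costs $n$ scalars per row, plus the remaining squared norm divided by $\lambda$. Under a smaller budget, it is optimal to do this on a random fraction of the rows, for the best $\lambda$. An index-free compressor attains the resulting formula up to absolute constants when $n\ge\log\log m$, and up to a factor $\log\log m$ otherwise. No adaptive sequence of \AR\ operations beats it by more than a constant. Neither does any nonlinear interactive protocol with that many bits. As a consequence, matching \TopK\ within a constant on all inputs of dimension $d=mn$ takes order $nK+\sqrt{dK}$ scalars, up to the same factor. The converse rests on inequalities that charge a protocol for all scales of magnitude at once.
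\end{abstract}

\section{Introduction}
Data-parallel training minimizes $f=\frac1N\sum_{i=1}^Nf_i$, where only node $i$ has access to $f_i$. In each iteration node $i$ holds a matrix $\G^{(i)}\in\R^{m\times n}$, such as a gradient or an error-feedback residual. The nodes must agree on an approximation $\hat\G$ of the average $\G=\frac1N\sum_i\G^{(i)}$ while exchanging far fewer than $d=mn$ numbers. Convergence analyses \cite{stich,ef21m,arc} measure the quality of $\hat\G$ by the contraction factor $\alpha$ in
\begin{align}
\E\|\hat\G-\G\|^2\le(1-\alpha)\|\G\|^2. \label{eq:contraction}
\end{align}
Chen et al.\ \cite{arc} observed that applying \TopK\ at each node can give $\alpha=0$, because large local entries may cancel. Their compressor \ARC\ first all-reduces a sketch of every row, and then all-reduces the $K$ rows that appear largest.

\subsection{Limitations of Existing Contraction Guarantees}
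The factor proved for \ARC\ is $\alpha=K/m$, which \RandK\ also has. Its sketch contains at least $m$ scalars, so it saves little when rows are short and nothing for entrywise sparsification ($n=1$). A worst-case analysis cannot do better, since \TopK\ itself has $\alpha=K/m$ when all rows have equal norm. Any benefit of selecting informative rows must depend on the input.

Sparse recovery does depend on the input: it achieves $1+\epsilon$ times the squared error of \TopK. But if the top $K$ rows carry a small share $\alpha_K$ of $\|\G\|^2$, this bound is empty unless $\epsilon\lesssim\alpha_K$, which requires about $K/\alpha_K$ measurements. It says nothing about smaller budgets.

\graybox{\textit{\textbf{(Question)} Given the row norms of the averaged gradient and a communication budget, what is the \textbf{largest contraction factor} that \AR\ can reach? Can \textbf{any other protocol} reach more?}}

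\subsection{Main Results}
Let $w_j$ be the \emph{energy} (squared norm) of row $j$ of $\G$. For a threshold $\lambda>0$ and a budget $B$, define
\begin{align}
\head(\lambda)&=\sum_{w_j\ge\lambda}w_j,\qquad
\cost(\lambda)=\sum_{w_j\ge\lambda}n+\sum_{w_j<\lambda}\frac{w_j}{\lambda},\nonumber\\
\Psi_B&=\max_{\lambda>0}\ \min\Big\{1,\frac{B}{\cost(\lambda)}\Big\}\,\head(\lambda). \label{eq:law}
\end{align}
Theorem~\ref{thm:main} shows that the optimal contraction factor has order $\Psi_B/\|\G\|^2$. Write $\Lambda=1+(\log\log m)/n$, which is at most $2$ unless rows are extremely short.

\begin{itemize}[leftmargin=1em]
\item \textbf{An optimal compressor.} An index-free compressor with one tuning parameter reaches this factor on every $\G$, using $\mathcal O(\Lambda B)$ all-reduced scalars.
\item \textbf{A converse for all protocols.} Fix any distribution of row energies, and draw Gaussian rows accordingly. No protocol with $B$ adaptive linear measurements exceeds the formula by more than a constant, even if it knows the distribution. The same holds for every protocol in which one node exchanges at most $B$ bits. This covers nonlinear encoders, \texttt{All-Gather} and parameter servers.
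\item \textbf{The price of \TopK.} Matching its contraction within a constant on all inputs needs a budget $\Omega(nK+\sqrt{dK})$, and $\mathcal O(\Lambda)$ times this suffices. For $n=1$ and $B=K$, a factor $\alpha_K$ can drop to $\max\{\alpha_K^2,K/d\}$.
\item \textbf{The price of tuning.} Removing the parameter loses a factor $\mathcal O(\log m)$. This loss is necessary for $B\le d^{1/2-\Omega(1)}$.
\end{itemize}
Table~\ref{tab} compares the guarantees.

\begin{table}[t]
\centering
\caption{Proven contraction factors, up to constants. The ratio $\Psi_B/\|\G\|^2$ always lies between $B/d$ and $1$.}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\toprule
\textbf{Method} & \textbf{Communication} & \textbf{Contraction}\\
\midrule
\RandK & $nK$ & $K/m$\\
Sketched SGD \cite{ivkin}, $n=1$ & $K\log d$ & $K/m$\\
\ARC\ \cite{arc}, sketch width $r$ & $nK+mr$ & $K/m$\\
Algorithm~\ref{alg} & $\Lambda B$ & $\Psi_B/\|\G\|^2$\\
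Its two-round variant & $B\log m$ & $\Psi_B/\|\G\|^2$\\
\midrule
Any protocol (Theorem~\ref{thm:main}) & $B$ & $\le\Psi_B/\|\G\|^2$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Notation.} Norms are Euclidean or Frobenius, and $\g_j$ is row $j$ of $\G$. We assume $m\ge16$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A dyadic number is an integer power of $2$. Mutual information $\mathsf I$ is in nats.

\section{Related Works}
\noindent\textbf{Gradient Compression.} Sketched SGD \cite{ivkin}, PowerSGD \cite{powersgd}, ScaleCom \cite{scalecom} and \ARC\ \cite{arc} all aggregate by summation. For a single node that sees the whole vector, worst-case limits appear in \cite{safaryan}, and \TopK\ is compared with \RandK\ on random inputs in \cite{beznosikov}. In that setting the large entries are found for free. Barnes et al.\ \cite{rtopk} derived a composition of top and random selection from a statistical model of local gradients. Our compressor also composes the two, with the random step first in order to shrink the search.

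\noindent\textbf{Adaptive Sparse Recovery.} Guarantees relative to the tail of a vector are studied in \cite{ipw,nakos,pw}, and worst-case errors over $\ell_p$ balls in \cite{kunsch}. Contraction is a guarantee on the head, in the terminology of \cite{his}. Our algorithm uses the one-sparse routine of Indyk, Price and Woodruff \cite{ipw}. It also borrows subsampling before a heavy-hitter search from \cite{iw}, and a shrinking candidate set from median elimination \cite{evendar} and distilled sensing \cite{haupt}.

\noindent\textbf{Lower Bounds.} The closest results concern inputs with two magnitudes. Finding an entry of energy $\lambda$ among $m$ entries of unit energy takes $\Omega(m/\lambda)$ adaptive measurements \cite{acd}. It also takes $\Omega(m/\lambda)$ bits, by the Gap-$\ell_\infty$ bound \cite{saks,bjks}. Bounds that are linear in a small advantage are known for disjointness \cite{bm}. We use the conditional direct sum and the chaining along a path from \cite{bjks}. A general gradient has many magnitudes, and treating one pair at a time loses logarithmic factors. The new step is inequality \eqref{eq:scales}, which shows that the costs of resolving different magnitudes add up.

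\section{The Contraction Law}
We measure an output by $\gain=\|\G\|^2-\|\G-\hat\G\|^2$, so that \eqref{eq:contraction} reads $\E\,\gain\ge\alpha\|\G\|^2$. All nodes share a random seed.

\begin{definition}[Protocols]
A \emph{linear protocol} with budget $B$ all-reduces at most $B$ scalars $\langle\bm A_t,\G\rangle$. Each $\bm A_t$ may depend on the seed and on earlier results. A \emph{bit protocol} with budget $B$ is a randomized two-party protocol of depth at most $B$ between node $1$ and the other $N-1\ge1$ nodes, who communicate among themselves for free. In both models $\hat\G$ is a function of the seed and the transcript.
\end{definition}

The last condition expresses that all nodes obtain the same $\hat\G$.

\begin{definition}[Profiles]
A \emph{profile} is a finitely supported distribution $\mu$ on $[0,\infty)$ with positive mean. In its \emph{ensemble}, $\g_j=\sqrt{W_j/n}\,\bm z_j$, where all $W_j\sim\mu$ and $\bm z_j\sim\mathcal N(0,\bm I_n)$ are independent. We define $\Psi_B(\mu)$ by \eqref{eq:law}, replacing each sum over rows by $m$ times an expectation over $W\sim\mu$.
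\end{definition}

If $\mu$ is the empirical distribution of the row energies of $\G\neq0$, then $\Psi_B(\mu)=\Psi_B(\G)$. The maximum in \eqref{eq:law} is attained at a point of the support. Write $\mathcal E=m\E W$. Since $\cost\le d$, for $B\le d$ and $t\ge1$ we have
\begin{align}
\Psi_B\ge\mathcal E B/d,\qquad \Psi_{tB}\le t\Psi_B. \label{eq:basic}
\end{align}

\graybox{\begin{theorem}\label{thm:main}
Let $1\le B\le d$ be an integer.
\begin{enumerate}[label=(\alph*),leftmargin=1.7em]
\item If $B\ge n$, there is a linear protocol with budget $\mathcal O(\Lambda B)$ and a parameter $p$ with the following guarantees. For every $\G$, some $p\in\{1,\frac12,\dots,2^{-\lceil\log_2m\rceil}\}$ gives $\E\,\gain\ge\Psi_B(\G)/64$. For every profile $\mu$, some $p$ gives $\E\,\gain\ge\Psi_B(\mu)/128$ on its ensemble.
\item On the ensemble of any profile $\mu$, every linear protocol with budget $B$ has $\E\,\gain\le C\Psi_B(\mu)$.
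\item For every $\mu$ there is a random split of $\G$ into local matrices under which the bound in (b) holds for every bit protocol with budget $B$.
\end{enumerate}
\end{theorem}}

By \eqref{eq:basic}, if $n\ge\log\log m$ and $Cn\le B\le d$, then the optimal expected gain of a linear protocol with budget $B$ is $\Theta(\Psi_B(\mu))$ for every $\mu$. Section~\ref{sec:upper} proves (a), and Section~\ref{sec:lower} proves (b) and (c).

\section{An Optimal All-Reduce Compatible Compressor}\label{sec:upper}
\noindent\textbf{Compressor Design.} The seed gives each row an independent uniform label in $[0,1)$. A \emph{cell} is an interval, identified with the rows whose labels it contains. Algorithm~\ref{alg} searches the cells of $[0,p)$ with a beam that narrows as its estimates become more accurate. It ends with the following routine.

\begin{lemma}[{\cite[Lemma 3.3]{ipw}}]\label{lem:ipw}
There are a constant $C_*$ and a procedure making $\mathcal O(\log\log m)$ adaptive linear measurements of $\bm x\in\R^m$ that returns $j$ with probability at least $1/2$ whenever $x_j^2\ge C_*\sum_{l\ne j}x_l^2$.
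\end{lemma}

Fix $\epsilon_0=\min\{1/306,1/(80C_*)\}$ and $C_0=\lceil8/\epsilon_0\rceil$, and set
\begin{gather*}
k=8\lceil B/n\rceil,\qquad \epsilon_i=0.9^i\epsilon_0,\\
\beta_i=\lceil C_0B(2/3)^i\rceil,\qquad r_i=\lceil2/\epsilon_i^3\rceil.
\end{gather*}
Let $I$ be the last index with $\beta_I\ge2k$. Then $\beta_I\le3k$. A \emph{Gaussian measurement} of a cell is $\sum_j\langle\bm v_j,\g_j\rangle$, summed over its rows, with fresh $\bm v_j\sim\mathcal N(0,\bm I_n)$. Its variance is the energy of the cell.

\begin{algorithm}[t]
\caption{Subsampled beam search}\label{alg}
\textbf{Input}: local matrices $\G^{(i)}$, integer $B\ge n$, rate $p$.\\
Let the beam consist of $\beta_0$ equal cells partitioning $[0,p)$.\\
\For{$i=1,\dots,I$}{
Halve every cell of the beam.\\
Take $r_i$ Gaussian measurements of each half. \hfill(\AR)\\
Estimate its energy by their mean square.\\
Keep the $\beta_i$ halves with the largest estimates.}
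In each cell of the beam, select a row by applying Lemma~\ref{lem:ipw} to $x_j=\langle\bm v_j,\g_j\rangle$, with fresh Gaussian $\bm v_j$. \hfill(\AR)\\
Average the selected rows over the nodes. \hfill(\AR)\\
\Return $\hat\G$, equal to $\G$ on these rows and zero elsewhere.
\end{algorithm}

\noindent\textbf{Communication Cost.} The loop uses $\sum_i2\beta_{i-1}r_i=\mathcal O(B)$ scalars, because $2/3<0.9^3$. The last two steps use $\mathcal O(k(n+\log\log m))=\mathcal O(\Lambda B)$. There are $\mathcal O(\log n+\log\log m)$ rounds. Every node makes the same decisions, so no indices are sent. The gain is the total energy of the selected rows.

\graybox{\begin{proposition}\label{prop:upper}
Let $H$ be a set of rows of energy at least $\lambda$, and let $\kappa=\sum_{j=1}^m\min\{1,w_j/\lambda\}$. If $p\kappa\le B$ and $pn|H|\le B$, then Algorithm~\ref{alg} has
$\E\,\gain\ge\frac p{32}\sum_{h\in H}w_h$.
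\end{proposition}}

\begin{proof}
The \emph{top} of a cell is its largest row energy, and its \emph{spill} is the energy of its other rows. A cell is \emph{pure} if its spill is at most $\epsilon_0\lambda$. There are $\beta_02^i$ cells of depth $i$, visited or not. One of them is \emph{crowded} if its energy is at least $\lambda/4$ and its spill exceeds $\epsilon_i\lambda$.

\emph{Step 1: the labels.} Put $t_j=\min\{1,w_j/\lambda\}$. Within a crowded cell,
\[
\sum_{j\ne l}t_jt_l\ge\Big(\sum_jt_j\Big)\Big(\sum_jt_j-\max_jt_j\Big)\ge\frac{\epsilon_i}4.
\]
Condition on a given $h\in H$ being \emph{sampled}, meaning that its label is below $p$. The sum of $t_jt_l$ over ordered pairs sharing a cell of depth $i$ has mean at most
\[
\frac{p^2\kappa^2+2p\kappa}{\beta_02^i}\le\frac{3B}{C_02^i}.
\]
Markov's inequality now gives three bounds.
\begin{itemize}[leftmargin=1em]
\item Some depth $i\ge1$ has more than $\beta_i/4$ crowded cells with probability at most $\sum_{i\ge1}48/(C_0^2\epsilon_01.2^i)\le1/4$.
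\item More than $k$ rows of $H$ are sampled with probability at most $p|H|/k\le1/8$.
\item The initial cell of $h$ is impure with probability at most $p\kappa/(\beta_0\epsilon_0)\le1/8$.
\end{itemize}
If $h$ is sampled and none of these events occurs, place a token of weight $w_h$ on its initial cell. There are at most $k$ tokens. They lie on distinct cells, because a cell with two rows of $H$ is impure. Their expected total weight is at least $\frac p2\sum_{h\in H}w_h$.

\emph{Step 2: the search.} Fix the labels. We maintain that after stage $i$ the surviving tokens occupy distinct pure cells of the beam, and that the cell of token $h$ has top at least $(1-4\sum_{l=1}^i\epsilon_l)w_h\ge w_h/2$.

At stage $i$, call an estimate \emph{accurate} if its relative error is at most $\epsilon_i$. By Chebyshev's inequality each estimate is inaccurate with probability at most $2/(r_i\epsilon_i^2)\le\epsilon_i$. Move each token to the half that contains the top row of its cell. Delete the token if the estimate of that half is inaccurate, or if more than $\beta_i/4$ estimates are inaccurate. Since $\beta_{i-1}\le2\beta_i$, this has probability at most $17\epsilon_i$.

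Suppose a token survives, but its half, with top $u\ge\lambda/2$, is not kept. Then all $\beta_i$ kept cells have estimates at least $(1-\epsilon_i)u$. At least $\beta_i/2\ge k$ of them are accurately estimated and not crowded. Each of these has energy at least $(1-2\epsilon_i)u\ge\lambda/4$. Its spill is therefore at most $\epsilon_i\lambda\le2\epsilon_iu$, and its top is at least $(1-4\epsilon_i)u$. Move the token to one of these cells that no other token occupies. This preserves the invariant. Each token survives all stages with probability at least $1-153\epsilon_0\ge1/2$.

\emph{Step 3: identification.} Let $j$ be the top row in the final cell of token $h$. We have $x_j^2\ge w_j/4\ge\lambda/8$ with probability at least $0.6$. We have $\sum_{l\ne j}x_l^2\le10\epsilon_0\lambda$ with probability at least $0.9$. When both hold, Lemma~\ref{lem:ipw} applies. Hence $j$ is selected with probability at least $1/4$, and it contributes $w_j\ge w_h/2$. Each initial token thus yields an expected gain of at least $w_h/16$.
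\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Run Algorithm~\ref{alg} with $8B$ in place of $B$. Let $\lambda$ attain the maximum in \eqref{eq:law}, and put $p_*=\min\{1,B/\cost(\lambda)\}\ge1/m$.

For a fixed $\G$, round $p_*$ down to a dyadic $p$ and take $H=\{j:w_j\ge\lambda\}$. Both $\kappa$ and $n|H|$ are at most $\cost(\lambda)$, so Proposition~\ref{prop:upper} gives $\Psi_B(\G)/64$.

For an ensemble, take $p=p_*$, the threshold $\lambda/2$, and $H=\{j:W_j\ge\lambda,\ w_j\ge W_j/2\}$. Then $\E\sum_{j\in H}w_j\ge\head(\lambda)/2$. The quantity $p(\kappa+n|H|)$ is a sum of independent terms, one per row. Each term is at most $2B$, and the sum has mean at most $3B$. Conditionally on any one row, it is therefore at most $8B$ with probability at least $1/2$. Applying Proposition~\ref{prop:upper} on this event gives $\E\,\gain\ge p\,\head(\lambda)/128$.
\end{proof}

\noindent\textbf{A Two-Round Variant.} Proposition~\ref{prop:upper} can also be attained in two rounds with $\mathcal O(B\log m)$ scalars, in the manner of CountSketch \cite{ccf}. Hash the sampled rows into $CB$ buckets and estimate the energy of each bucket from $C$ Gaussian measurements. Repeat this $C\log m$ times in parallel, and score each row by the median estimate of its buckets. Then all-reduce the $k$ best rows.

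Given that $h\in H$ is sampled, with probability at least $3/4$ at most $k$ rows of $H$ are sampled and the sampled $t_j$ sum to at most $9B$. In that case each estimate for row $j$ lies in $[w_j/2,\,2w_j+\lambda/4]$ with probability at least $0.9$, so all medians do with probability at least $1/2$. Every sampled but unselected $h\in H$ can then be matched to a distinct selected row outside $H$, whose energy is at least $w_h/8$. Finally, $\frac34\cdot\frac12\cdot\frac18\ge\frac1{32}$.

\section{Limitations of Every Protocol}\label{sec:lower}
Fix $\mu$ and a protocol, and let $\Pi$ consist of the seed and the transcript. Permuting the rows with shared randomness changes neither the budget nor the expected gain. We may thus assume that all rows play the same role. Since the conditional mean is the best estimator,
\begin{align}
\E\,\gain\le m\,\E\big\|\E[\g_1\mid\Pi]\big\|^2. \label{eq:bayes}
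\end{align}
For any $w\ge0$, let $P_w$ and $\E_w$ refer to the experiment in which $W_1$ is set to $w$ and the other rows are unchanged. The ability of the protocol to distinguish energies up to $\lambda$ is measured by
\[
\Delta(\lambda)=\sup_{w,w'\le\lambda}\ \sup_A\ \big(P_w(A)-16P_{w'}(A)\big),
\]
where $A$ ranges over events determined by $\Pi$.

\begin{definition}
The protocol is \emph{$B$-limited} if there is a function $\phi\ge0$ such that, for all positive $s$ in the support of $\mu$,
\begin{align}
m\,\E\phi(W)&\le B, \label{eq:budget}\\
\E_s\big\|\E_s[\g_1\mid\Pi]\big\|^2&\le2s\,\phi(s)/n, \label{eq:payload}\\
\sum_{\lambda>s,\ \lambda\text{ dyadic}}\frac s\lambda\,\Delta(\lambda)&\le C\phi(s). \label{eq:scales}
\end{align}
\end{definition}

Here $\phi(s)$ is the communication spent on a row of energy $s$. Inequality \eqref{eq:payload} charges for transmitting the row. Inequality \eqref{eq:scales} charges for checking whether it is a much larger row. We show that both kinds of protocol are $B$-limited, and then that this property bounds the gain.

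\subsection{Linear Protocols}
\begin{lemma}\label{lem:linear}
A linear protocol with budget $B$ is $B$-limited.
\end{lemma}
\begin{proof}
\emph{Step 1: the budget.} Given the seed and $\bm W=(W_j)_j$, the measurements are linear functionals of the standard Gaussian matrix $\bm Z$ with rows $\bm z_j$. Gram--Schmidt turns them into $\langle\bm Q_t,\bm Z\rangle$, where the $\bm Q_t$ are orthonormal or zero and each is determined by the past. Thus $\E[\bm Z\mid\Pi,\bm W]=\sum_t\langle\bm Q_t,\bm Z\rangle\bm Q_t$, a sum of martingale differences.

Let $\ell_j$ be the sum over $t$ of the energy of row $j$ of $\bm Q_t$, and put $\phi(s)=\E_s\ell_1$. Since $\sum_j\ell_j\le B$, symmetry gives \eqref{eq:budget}. Orthogonality gives $\E_s\|\E[\bm z_1\mid\Pi,\bm W]\|^2=\phi(s)$, and Jensen's inequality gives \eqref{eq:payload}. We also have $\ell_1=n-\operatorname{tr}\operatorname{Cov}(\bm z_1\mid\Pi,\bm W)$.

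\emph{Step 2: an experiment on one row.} Condition on the seed and on $W_2,\dots,W_m$; all bounds below are then averaged over them. Put $\bm x=\sqrt n\,\g_1$, which is $\mathcal N(0,w\bm I)$ under $P_w$. Apply Gram--Schmidt only to the parts of the measurements that act on $\bm z_2,\dots,\bm z_m$, and discard measurements that vanish identically. The result is an equivalent sequence
\[
y_t=\langle\bm v_t,\bm x\rangle+\xi_t.
\]
Here $\bm v_t$ is determined by the past, and $\xi_t$ is standard normal given $\bm x$ and the past. This description holds until the run ends or the next measurement is a nonzero noiseless functional of $\bm x$. Call that time $t_*$.

Let $\bm J_t=\sum_{i\le t}\bm v_i\bm v_i^\top$, $\bm M_t=\sum_{i\le t}y_i\bm v_i$ and $\nu_t=\operatorname{tr}\bm J_t$. Put $\nu=\nu_{t_*}$ if the run ends at $t_*$, and $\nu=\infty$ otherwise. Under $P_s$, in the first case the posterior covariance of $\bm z_1$ is $(\bm I+s\bm J_{t_*})^{-1}$, so $\ell_1\ge s\nu/(1+s\nu)$. In the second case $\ell_1\ge1$. Hence
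\begin{align}
\E_s\min\{1,s\nu\}\le2\phi(s). \label{eq:trace}
\end{align}

Using independent Brownian bridges, reveal each $y_t$ gradually, as the endpoint of a Brownian motion with drift $\langle\bm v_t,\bm x\rangle$ over unit time. Then $\bm J_t$ and $\bm M_t$ are continuous on $[0,t_*]$. Under $P_0$, $\bm M_t$ is a local martingale with total quadratic variation $\nu_t$. At any stopping time up to $t_*$, the likelihood ratio of $\bm x$ against $0$ is $\exp(\langle\bm x,\bm M\rangle-\frac12\bm x^\top\bm J\bm x)$. Average this over $\bm x$. Jensen's inequality bounds the result from below, and dropping the quadratic term bounds it from above:
\begin{align}
e^{-w\nu_t/2}\le\frac{dP_w}{dP_0}\le e^{w\|\bm M_t\|^2/2}. \label{eq:ratio}
\end{align}

\emph{Step 3: all scales at once.} Let $\Xi=\max\{\nu,\sup_{t\le t_*}\|\bm M_t\|^2\}$. Stop when $\max\{\nu_t,\|\bm M_t\|^2\}$ reaches $1/\lambda$, or at $t_*$. The event $\{\Xi\ge1/\lambda\}$ is known at that time, and outside it the run is complete. For $w\le\lambda$, the ratio \eqref{eq:ratio} at that time lies in $[e^{-1/2},e^{1/2}]$. So for $w,w'\le\lambda$,
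\[
P_w(A)\le eP_{w'}(A)+\sqrt e\,P_0(\Xi\ge1/\lambda).
\]
Summing a geometric series, the left side of \eqref{eq:scales} is at most $2\sqrt e\,\E_0\min\{1,s\Xi\}$.

Now let $\tau$ be the time at which $\nu_t$ reaches $1/s$, or $t_*$ if it never does. Then
\[
\min\{1,s\Xi\}\le\min\{1,s\nu\}+s\sup_{t\le\tau}\|\bm M_t\|^2.
\]
Doob's inequality gives $\E_0\min\{1,s\Xi\}\le5\,\E_0\min\{1,s\nu\}$. For $0<u\le1$, stop when $s\nu_t$ reaches $u$, or at $t_*$. The lower bound in \eqref{eq:ratio} gives $P_0(s\nu\ge u)\le\sqrt e\,P_s(s\nu\ge u)$. Integrating over $u$ and using \eqref{eq:trace} proves \eqref{eq:scales}.
\end{proof}

\subsection{Bit Protocols}
The hard split uses cancellation, as does the example in \cite{arc}. Draw $\bm Y$ uniformly from $[0,R)^{m\times n}$, independently of $\G$. Give $N(\bm Y+\G)$ to node $1$, give $-N\bm Y$ to node $2$, and give zero to the rest. Call node $1$ Alice and the other nodes Bob. We first study the \emph{torus model}, in which $\bm Y+\G$ is replaced by $\bm X=(\bm Y+\G)\bmod R$.

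\begin{lemma}\label{lem:bits}
In the torus model, a bit protocol with budget $B$ is $B$-limited, with a constant independent of $R$.
\end{lemma}
\begin{proof}
\emph{Step 1: the budget.} Given $\bm W$, write $\G=\G'+\G''$, where $\G'$ and $\G''$ are independent Gaussian matrices with half the covariance. Put $\bm U=\bm Y+\G''$ modulo $R$. Then $\bm U$ is uniform and independent of $(\bm W,\G',\G'')$. On the torus, $\bm X=\bm U+\G'$ and $\bm Y=\bm U-\G''$. Define
\[
\phi(s)=\mathsf I(\g_1',\g_1'';\Pi\mid\bm U,\bm W,W_1=s).
\]
The rows are independent given $(\bm U,\bm W)$, and the transcript has at most $B$ bits. Superadditivity of information gives \eqref{eq:budget}. A distribution with mean $\bm u$ has relative entropy at least $\|\bm u\|^2/2$ from $\mathcal N(0,\bm I)$. Therefore $\E_s\|\E[\bm z_1\mid\Pi,\bm U,\bm W]\|^2\le2\phi(s)$, which gives \eqref{eq:payload}.

\emph{Step 2: local scores.} Condition on the seed and on the parts of $\bm U,\bm W$ belonging to rows $2,\dots,m$; we average over them at the end. These rows of $\bm X$ and $\bm Y$ now act as independent private coins. If the first rows are $x$ and $y$, a vertex $v$ of the protocol tree is reached with probability $a_v(x)b_v(y)$. Both factors equal $1$ at the root. A bit from Alice changes only $a$, and a bit from Bob changes only $b$.

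For a quadruple $Q=(x,x',y,y')$, let Alice choose $x$ or $x'$ and let Bob choose $y$ or $y'$, by independent fair coins. Vertex $v$ is then reached with probability
\[
P_Q(v)=\tfrac14\big(a_v(x)+a_v(x')\big)\big(b_v(y)+b_v(y')\big).
\]
With the convention $0/0=0$, define
\[
S_v(Q)=\frac{|a_v(x)-a_v(x')|}{a_v(x)+a_v(x')}+\frac{|b_v(y)-b_v(y')|}{b_v(y)+b_v(y')},
\]
and let $S^*$ be its maximum along the path taken. The two fractions are the absolute posterior means of the two coins, viewed as signs. These means are martingales. Doob's and Pinsker's inequalities give $\E_Q(S^*)^2\le16\,\mathsf I(\text{coins};\Pi\mid Q)$.

Call a random $Q$ \emph{regular} if it is distributed as a uniform point $u$ of the torus plus four independent $\mathcal N(0,\rho^2\bm I_n)$ vectors, where $\rho^2=s/(2n)$. Given $u$, the chosen pair has the law of the first rows of $(\bm X,\bm Y)$ when $W_1=s$ and the first row of $\bm U$ is $u$. Moreover,
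\[
\mathsf I(\text{coins};\Pi\mid Q,u)\le\mathsf I(Q,\text{coins};\Pi\mid u)=\mathsf I(\text{pair};\Pi\mid u).
\]
Averaging over everything, a regular $Q$ satisfies
\begin{align}
\E(S^*)^2\le16\phi(s). \label{eq:score}
\end{align}

\emph{Step 3: a chain inequality.} Take any points $x_0,\dots,x_r$ and $y_0,\dots,y_r$. Call $Q_i=(x_{i-1},x_i,y_{i-1},y_i)$ the $i$-th \emph{link}. Let $P$ and $P'$ be the laws of the transcript on any two inputs of the form $(x_i,y_l)$. We claim that for every set $A$ of leaves,
\begin{align}
P(A)\le4P'(A)+64\sum_{i=1}^r\E_{Q_i}\Big[S^*;\,S^*\ge\frac1{8r}\Big]. \label{eq:chain}
\end{align}
Across link $i$, the smaller value of $a_v$ is at least $1-2S_v(Q_i)$ times the larger. So along consecutive links whose scores sum to at most $1/4$, the values of $a_v$ are within a factor $2$ of each other. The same holds for $b_v$. Call $v$ \emph{calm} if $\sum_{i=1}^rS_v(Q_i)\le1/4$. The calm leaves in $A$ contribute at most $4P'(A)$ to $P(A)$.

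The root is calm. On the path to any leaf that is not calm, consider the first vertex $v$ that is not calm. Such vertices form an antichain. Put $a^*=\max_ia_v(x_i)$ and $b^*=\max_ib_v(y_i)$, so that $P(v)\le a^*b^*$.

Suppose Alice sent the bit leading to $v$; the other case is symmetric. The parent is calm and has the same $b$, so every $b_v(y_i)\ge b^*/2$. Start at an index attaining $a^*$, and grow an interval one link at a time until its scores sum to more than $1/4$. Every link used has an endpoint with $a_v\ge a^*/2$, and hence has $P_{Q_i}(v)\ge a^*b^*/8$. Links with score below $1/(8r)$ contribute at most $1/8$ to the sum. Thus
\[
\sum_{i=1}^rP_{Q_i}(v)\,S_v(Q_i)\,\one\Big\{S_v(Q_i)\ge\frac1{8r}\Big\}\ge\frac{a^*b^*}{64}.
\]
Summing over the antichain proves \eqref{eq:chain}.

\emph{Step 4: a chain of regular links.} Let $\lambda>s$ and $0\le w\le\lambda$. Let $r$ be the least integer with $r\equiv2\pmod4$ and $r\ge\sqrt{2\lambda/s}$. Then $r\le6\sqrt{\lambda/s}$. Choose $\theta$ with $\cos^2\theta=2w/(r^2s)$. Draw a uniform point $o_0$ and independent $\zeta_1,\dots,\zeta_4\sim\mathcal N(0,\bm I_n)$. Let $\eta_0,\eta_1,\dots$ cycle through $\zeta_1,\zeta_2,-\zeta_1,-\zeta_2$, each multiplied by $\rho/\sqrt2$. Set
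\begin{gather*}
o_i=o_{i-1}+\rho\big(\zeta_3\cos\theta+(-1)^i\zeta_4\sin\theta\big),\\
x_i=o_i+\eta_i,\qquad y_i=o_i-\eta_i.
\end{gather*}
In each link, $o_{i-1}$ is uniform. The vectors $\eta_{i-1}$, $\eta_i$ and $o_i-o_{i-1}$ are Gaussian with variances $\rho^2/2$, $\rho^2/2$ and $\rho^2$ per entry. All four are independent. A regular quadruple has the same description in terms of its midpoints and half-differences, so every link is regular.

The point $y_0$ is uniform and independent of the $\zeta$'s. We have $x_0-y_0=2\eta_0\sim\mathcal N(0,\frac sn\bm I)$. Since $r$ is even and $\eta_r=-\eta_0$,
\[
x_r-y_0=r\rho\cos\theta\,\zeta_3\sim\mathcal N(0,\tfrac wn\bm I).
\]
So $(x_0,y_0)$ generates $P_s$ and $(x_r,y_0)$ generates $P_w$. Averaging \eqref{eq:chain} in both directions gives $P_w(A)\le4P_s(A)+D$ and $P_s(A)\le4P_w(A)+D$. Here $D=64r\,\E[S^*;S^*\ge1/(8r)]$, which does not depend on $w$. Therefore
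\[
\frac s\lambda\Delta(\lambda)\le\frac{5sD}\lambda\le C\sqrt{\frac s\lambda}\ \E\Big[S^*;\,\sqrt{\frac s\lambda}\le48S^*\Big].
\]
The law of $S^*$ does not depend on $\lambda$. The sum over dyadic $\lambda$ is geometric inside the expectation, and is at most $C\,\E(S^*)^2$. With \eqref{eq:score}, this proves \eqref{eq:scales}.
\end{proof}

\subsection{From the Three Inequalities to the Law}
\begin{lemma}\label{lem:law}
For a $B$-limited protocol in the linear or torus model, the right side of \eqref{eq:bayes} is at most $C\Psi_B(\mu)$.
\end{lemma}
\begin{proof}
Let $P=\sum_w\mu(w)P_w$ be the law of $\Pi$. For $w$ in the support, put $L_w=dP_w/dP$ and $\bm u_w=\E_w[\g_1\mid\Pi]$. Then $\sum_w\mu(w)L_w=1$ and
\[
\E[\g_1\mid\Pi]=\sum_w\mu(w)L_w\bm u_w.
\]
Let $\bar w=\E W$. Put $A_w=\{L_w>64\}$ if $w>2\bar w$, and $A_w=\emptyset$ otherwise. Split the sum as $\bm u^-+\bm u^+$, where $\bm u^+$ contains the terms for which $A_w$ occurs. It suffices to bound $m\E\|\bm u^-\|^2$ and $m\E\|\bm u^+\|^2$.

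\emph{Step 1: undetected rows.} We have $\sum_w\mu(w)L_ww\one_{A_w^c}\le66\bar w$ and $\bm u_0=0$. By Cauchy--Schwarz,
\[
\|\bm u^-\|^2\le66\bar w\sum_{w>0}\mu(w)L_w\|\bm u_w\|^2/w.
\]
Now \eqref{eq:payload}, \eqref{eq:budget} and \eqref{eq:basic} give $m\E\|\bm u^-\|^2\le132\,\bar wB/n\le132\,\Psi_B$.

\emph{Step 2: detected rows.} Put $q(w)=\E_w[\|\bm u_w\|^2;A_w]/w$, with $q(0)=0$. Convexity gives $\E\|\bm u^+\|^2\le\E[Wq(W)]$. We claim that
\begin{align}
q(w)\le\min\{1,\ 2\phi(w)/n,\ 99\Delta(2w)\}. \label{eq:q}
\end{align}
The first two bounds follow from Jensen's inequality and \eqref{eq:payload}. For the third, assume $w>2\bar w$. Since $W\le2\bar w$ with probability at least $1/2$, some $w'\le2\bar w$ has
\[
P_{w'}(A_w)\le2P(A_w)\le P_w(A_w)/32.
\]
The definition of $\Delta$ then gives $P_w(A_w)\le2\Delta(w)$.

Let $\gamma_w$ be the density of $\mathcal N(0,\frac wn\bm I_n)$, and let $w^+=(1+1/n)w$. With $t=n\|\g\|^2/w$,
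\[
\frac{\|\g\|^2\gamma_w(\g)}{w\,\gamma_{w^+}(\g)}=\Big(1+\frac1n\Big)^{n/2}\frac tn\,e^{-t/(2n+2)}\le3.
\]
In both models the law of $\Pi$ given $\g_1$ does not depend on $W_1$. Hence
\begin{align*}
q(w)&\le\E_w[\|\g_1\|^2;A_w]/w\le3P_{w^+}(A_w)\\
&\le3\big(16P_w(A_w)+\Delta(2w)\big)\le99\Delta(2w).
\end{align*}

\emph{Step 3: allocating the budget.} For dyadic $\lambda$ let $F_\lambda=\{\lambda\le W<2\lambda\}$. We consider only levels of positive probability, and set
\begin{gather*}
E_\lambda=m\E[W;F_\lambda],\qquad q_\lambda=m\E[Wq(W);F_\lambda]/E_\lambda,\\
k_\lambda=nm\Pr(F_\lambda)+m\E[W/\lambda;\,W<\lambda].
\end{gather*}
We must bound $\sum_\lambda q_\lambda E_\lambda$. By \eqref{eq:q}, we have $q_\lambda\le99\Delta(4\lambda)$ and $q_\lambda nm\Pr(F_\lambda)\le4m\E[\phi(W);F_\lambda]$. With \eqref{eq:scales} and \eqref{eq:budget}, these yield
\begin{align}
\sum_\lambda q_\lambda k_\lambda\le4B+99m\,\E\sum_{\lambda>W}\frac W\lambda\Delta(4\lambda)\le CB. \label{eq:knapsack}
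\end{align}
The levels with $\cost(\lambda)\le B$ contribute at most the head of the lowest of them, which is at most $\Psi_B$. For any other level, put $m'=m\Pr(W\ge2\lambda)$. Then
\[
\cost(\lambda)=k_\lambda+nm',\qquad\head(\lambda)\ge E_\lambda+2\lambda m'.
\]
Since $E_\lambda/k_\lambda\le2\lambda/n$, it follows that
\[
E_\lambda/k_\lambda\le\head(\lambda)/\cost(\lambda)\le\Psi_B/B.
\]
By \eqref{eq:knapsack}, these levels contribute at most $C\Psi_B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Lemmas~\ref{lem:linear}--\ref{lem:law} prove (b), and they prove (c) in the torus model. It remains to remove the reduction modulo $R$.

Project $\hat\G$ onto the ball of radius $t$. This does not reduce the gain when $\|\G\|\le t$, and otherwise reduces it by at most $4\|\G\|^2$. The true and torus runs coincide unless $\bm Y+\G$ leaves $[0,R)^{m\times n}$. On that event their gains after projection differ by at most $(\|\G\|+t)^2$, and its probability tends to zero as $R\to\infty$. Choose first $t$ and then $R$ so large that both expected errors are below $\Psi_B(\mu)$. These choices do not depend on the protocol.
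\end{proof}

\section{Consequences for Distributed Learning}
\noindent\textbf{The Price of \TopK.} Let $\alpha_K$ be the share of $\mathcal E=\|\G\|^2$ held by the $K$ largest rows. This is the contraction factor of \TopK\ applied to the average.

\graybox{\begin{corollary}\label{cor:topk}
If $nK\le B\le d$, every $\G\neq0$ satisfies
\[
\frac{\Psi_B}{\mathcal E}\ge\max\Big\{\frac Bd,\ \frac18\min\Big\{\alpha_K,\frac{B\alpha_K^2}K\Big\}\Big\},
\]
and this is tight up to a constant for each $\alpha_K\in[K/m,1/2]$. Reaching contraction $\Omega(\alpha_K)$ on all inputs requires budget $\Omega(nK+\sqrt{dK})$ in both models. A linear protocol does so with budget $\mathcal O(\Lambda(nK+\sqrt{dK}))$ and no tuning.
\end{corollary}}

\begin{proof}
Take $\lambda=\alpha_K\mathcal E/(2K)$, and let $m'$ rows have energy at least $\lambda$. Then $\head(\lambda)\ge\max\{\alpha_K\mathcal E/2,\lambda m'\}$ and $\cost(\lambda)\le nm'+2K/\alpha_K$. Together with \eqref{eq:basic}, this gives the inequality.

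For tightness, let $K$ equal rows hold a share $\alpha\in[K/m,1/2]$, and let the other rows be equal too. Evaluating \eqref{eq:law} at the two energies gives, for every $B\le d$,
\[
\Psi_B/\mathcal E\le\max\big\{B/d,\ \min\{\alpha,2B\alpha^2/K\}\big\}.
\]
On the ensemble of this profile, \TopK\ has expected gain at least $\alpha\mathcal E/2$, because $\E\min\{K,\mathrm{Bin}(m,K/m)\}\ge K/2$. Theorem~\ref{thm:main} with $\alpha=K/m$ forces $B=\Omega(nK)$. If $nK<m$ and $K\le d/4$, the choice $\alpha=\sqrt{K/d}$ forces $B=\Omega(\sqrt{dK})$. In the remaining cases $\sqrt{dK}\le2nK$.

For the protocol, take $B=\lceil nK+\sqrt{dK}\rceil$. If $B\ge d$, send everything. Otherwise send $\lceil B/n\rceil$ random rows, and also run Algorithm~\ref{alg} with $2B$ and $p=1$. The random rows suffice if $\alpha_K\le B/d$. If $\alpha_K>B/d$, then $\kappa\le2K/\alpha_K\le2B$ at the threshold above. Proposition~\ref{prop:upper} then applies to those of the top $K$ rows that have energy at least $\lambda$, and they hold at least $\alpha_K\mathcal E/2$.
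\end{proof}

The term $\sqrt{dK}$ is the geometric mean of the payload $nK$ of \ARC\ and its smallest sketch size $m$. So the cost $nK+m$ has the right order for matching \TopK\ exactly when $m=\mathcal O(nK)$, up to the factor $\Lambda$.

\noindent\textbf{Power-Law Gradients.} Let $n=1$ and $w_j=j^{-a}$ for a fixed $a\in(0,1)$. Up to constants depending on $a$, we have $\head(w_j)\asymp j^{1-a}$ and $\cost(w_j)\asymp j^ad^{1-a}$. Maximizing over $j$ gives
\[
\frac{\Psi_B}{\mathcal E}\asymp
\begin{cases}
B/d, & a\le1/2,\\
(B/d)^{(1-a)/a}, & a>1/2\text{ and }B\ge d^{1-a}.
\end{cases}
\]
Keeping the $B$ largest entries would give $(B/d)^{1-a}$. For $a\le1/2$, exact top selection is thus polynomially better than random selection, yet no protocol with budget $B$ improves on random selection by more than a constant on this ensemble.

\noindent\textbf{The Price of Tuning.} Drawing $p$ uniformly from the set in Theorem~\ref{thm:main}(a) gives $\E\,\gain\ge c\Psi_B(\G)/\log m$ for all $\G$ at once. For small budgets the logarithm is unavoidable.

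\graybox{\begin{proposition}
Let $n\le B\le\sqrt d/2$. Suppose a linear or bit protocol with budget $B$ has $\E\,\gain\ge\Psi_B(\G)/\Gamma$ on all inputs. Then $\Gamma\ge c\log(\sqrt d/B)$.
\end{proposition}}

\begin{proof}
Let $L=\lfloor\log_2(\sqrt d/B)\rfloor$ and $\lambda_i=2^i\sqrt{m/n}$ for $1\le i\le L$. Then $2\le\lambda_i\le m/B$. Let $\mu$ put mass $4^{-i}/m$ on $\lambda_i$ and the rest on $1$. We have $\mathcal E\le2m$, $\head(\lambda_i)\le2\cdot4^{-i}\lambda_i$ and $\cost(\lambda_i)\ge m/(2\lambda_i)$. Hence $\Psi_B(\mu)\le4B/n$.

Consider the event that one row has $W_j=\lambda_i$ and energy at least $\lambda=\lambda_i/4$, while all other rows have $W_j=1$ and total energy at most $4m$. By the Paley--Zygmund and Markov inequalities it has probability at least $c4^{-i}$. These events are disjoint for different $i$. On the $i$-th event, some number $m'\ge1$ of rows have energy at least $\lambda$, so $\head(\lambda)\ge m'\lambda$ and $\cost(\lambda)\le nm'+4m/\lambda$. Therefore
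\[
\Psi_B(\G)\ge\min\Big\{\lambda,\frac{B\lambda}{2n},\frac{B\lambda^2}{8m}\Big\}\ge c\,4^i\frac Bn.
\]
So $\E\Psi_B(\G)\ge cLB/n$. Theorem~\ref{thm:main} gives $\E\Psi_B(\G)/\Gamma\le CB/n$, and the claim follows.
\end{proof}

\noindent\textbf{Use with Error Feedback.} One can also run all the rates and send the union of the selected rows. This uses $\mathcal O(\Lambda B\log m)$ scalars and needs no tuning. The supports are aligned across nodes, and \eqref{eq:contraction} holds with
\[
\alpha=\frac{\Psi_B(\G)}{64\|\G\|^2}\ge\frac B{64d},
\]
however the local matrices cancel. This is the property of \ARC\ on which the analysis of EF21M in \cite{arc} relies, now with a factor that improves with the input.

\section{Conclusion}
Formula \eqref{eq:law} gives the optimal contraction factor of \AR\ for every profile of row norms. A search for heavy rows inside a random subset attains it, and nonlinear interactive protocols with the same number of bits cannot exceed it by more than a constant.

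Several limits remain. The bounds differ by the factor $\Lambda$ when $n<\log\log m$; the lower bound of \cite{pw} suggests that some such factor is real at the smallest budgets. The upper bound counts exact real scalars, and we do not claim a matching bound in bits. The constants are large, and we report no experiments. Finally, the converse concerns one call of a compressor, so it does not restrict methods that exploit correlations between iterations.

\end{document}
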